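# The Wasserstein Barycenter Cost of Three Centered Gaussian Distributions Has a Doubly Logarithmic Estimation Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how well the cost $\min_M\sum_{a=1}^k w_aD_W(M,C_a)$ of the Wasserstein barycenter of $k$ centered Gaussian distributions on $\mathbb R^p$ can be estimated from $n$ samples of each. For $k=2$ this is the estimation of their squared Wasserstein distance $D_W$, for which the bias of the plug-in estimator can be removed. We show that the situation is radically different for $k\ge3$. When $n$ and $p$ are of the same order, the cost per dimension admits a consistent polynomial-time estimator, but its minimax risk is $(\log\log p)^{-\Theta(1)}$.

The lower bound covers all sample sizes and holds even if a single covariance matrix is unknown. As a consequence, a constant additive error on the cost requires $p^2$ samples, up to a power of $\log\log p$, whereas $O(p)$ samples suffice for the distance to one known Gaussian distribution.

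## I. Introduction

Learning methods that represent data by covariance matrices rely on two operations: comparing two matrices and averaging several. In optimal transport, these are provided by the Wasserstein distance and the Wasserstein barycenter [1]. The cost of the barycenter is the variance of a family of distributions, and is the quantity that centroid-based clustering minimizes. In practice the covariance matrices are replaced by sample estimates, which causes a bias that does not vanish when the dimension $p$ is comparable to the sample size $n$.

For two distributions, this bias can be removed. Following Mestre's approach [3] and its extension in [4], Tiomoko and Couillet [2] obtained a consistent estimator of $\frac1pD_W$ when $p/n\to c\in(0,1)$. Chen, Li, Tian and Zhu [5] recently proved that, if one distribution is known, $\Theta(p/\varepsilon^2)$ samples are necessary and sufficient to estimate $D_W$ itself within $\varepsilon$, with no assumption on conditioning. The plug-in estimator needs order $p^2$ samples. An exactly unbiased two-sample estimator for $n\ge2p+1$ is given in [6]. All these works exploit the closed form of $D_W$ in terms of the spectrum of $C_1C_2$.

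It is natural to hope that the corrections survive a minimization. Minimizing a corrected distance is proposed in [2] for covariance estimation, and in [7] for barycenters in the Fisher metric, with good empirical results. However, the Wasserstein barycenter cost of three matrices is the value of a semidefinite program [9], [10], for which no spectral formula is available. The statistical theory of [8], [9] concerns exactly observed matrices drawn from a population. The lower bounds of [11] concern the worst functional in a smoothness class, and say nothing about a given one. To our knowledge, neither a consistent estimator nor an obstruction was known for $k\ge3$ and $n\asymp p$.

Our main contribution is to provide both, and they meet on an unusual scale. For every $k\geq3$, consistent estimation is possible, but the dimension required to guarantee an error $\varepsilon$ per dimension is doubly exponential in a power of $1/\varepsilon$. Moreover, for all $n\ge p$, no estimator improves on the worst-case error of the plug-in estimator by more than a power of $\log\log p$.

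The proofs follow the duality between polynomial approximation and moment matching of [12], here for noncommuting matrices. Unbiased estimates of traces of powers were used in [13], and products of independent batches in [5]. Lemma 1 adapts the small-range distributions of Zhandry [15], which descend from the quantum collision lower bound [16]. In Lemma 4 we tilt a prior so as to cancel a normalizing factor, an idea used for quantum spectrum estimation in [14]. The main new steps are the encoding of a fast Walsh transform in a three-marginal transport problem (Lemma 2) and a lower bound method for mixed moments of several matrices (Lemmas 3 and 4).

Section II sets up the problem, Section III proves the two bounds, and Section IV applies them to sample complexity and to barycenter estimation.

## II. Model and Main Objective

Fix $k\ge2$ and positive weights $w_1,\dots,w_k$ with sum one. For $a\le k$ and $i\le n$ we observe $x_i^{(a)}=C_a^{1/2}\tilde x_i^{(a)}\in\mathbb R^p$. All entries of the $\tilde x_i^{(a)}$ are independent, with zero mean, unit variance and uniformly bounded fourth moments.

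**Assumption 1 (Scale).** $0\preceq C_a\preceq I_p$ for all $a$.

We write $\mathbf C=(C_1,\dots,C_k)$, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Constants hidden in $\lesssim$ and $O(\cdot)$ depend only on $k$, the weights and the moment bound.

A *coupling* of $(S_1,\dots,S_k)$ is a centered random vector $(x_1,\dots,x_k)$ with $\operatorname{Cov}x_a=S_a$. All our costs are quadratic, so couplings may be taken Gaussian. The squared Wasserstein distance is
$$D_W(C_1,C_2)=\min_{\text{couplings}}\mathbb E|x_1-x_2|^2=\operatorname{tr}(C_1+C_2)-2\operatorname{tr}(C_1^{1/2}C_2C_1^{1/2})^{1/2}.$$
The barycenter cost is $V(\mathbf C)=\min_{M\succeq0}\sum_aw_aD_W(M,C_a)$, and any minimizer $\bar C$ is a barycenter. With $\bar x=\sum_aw_ax_a$ and $J=ww^{\mathsf T}\otimes I_p$, the multi-marginal formulation [1], [10] reads
$$V(\mathbf C)=\sum_aw_a\operatorname{tr}C_a-B(\mathbf C),\qquad B(\mathbf C)=\max_{\text{couplings}}\mathbb E|\bar x|^2=\max_{\Sigma\succeq0,\ \Sigma_{aa}=C_a}\operatorname{tr}J\Sigma. \tag{1}$$
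Indeed, gluing optimal couplings of $x_0\sim\mathcal N(0,M)$ with each $x_a$ gives
$$\sum_aw_aD_W(M,C_a)=\sum_aw_a\operatorname{tr}C_a-\mathbb E|\bar x|^2+\mathbb E|\bar x-x_0|^2,$$
and conversely one may take $M=\operatorname{Cov}\bar x$. This also shows that $\operatorname{tr}\bar C=B(\mathbf C)$. For $k=2$, $V=w_1w_2D_W(C_1,C_2)$.

Our objective is to evaluate the minimax risk for Gaussian data,
$$\mathcal R_k(n,p)=\inf_{\hat V}\ \sup_{\mathbf C}\ \frac1p\,\mathbb E\,|\hat V-V(\mathbf C)|,$$
where $\mathbf C$ ranges over Assumption 1. Three standard facts will be used.

* **(F1)** Given a coupling $x$ of $(S_a)$ and matrices $S'_a\succeq0$, there is a coupling $x'$ of $(S_a')$ with $\mathbb E|x_a-x'_a|^2=\|S_a^{1/2}-S_a'^{1/2}\|_F^2\le\|S_a-S'_a\|_1$. To see this, write $x_a=S_a^{1/2}g_a$ with $\operatorname{Cov}g_a=I$, enlarging the probability space if needed, and set $x'_a=S_a'^{1/2}g_a$. The inequality is that of Powers and Størmer.
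* **(F2)** For centered vectors, $\|\mathbb E\,xy^{\mathsf T}\|_F\le\|x\|_{L^2}\|\operatorname{Cov}y\|^{1/2}$.
* **(F3)** For symmetric matrices, $\|\phi(A)-\phi(A')\|_F\le\operatorname{Lip}(\phi)\|A-A'\|_F$.

In particular, (F1) gives
$$\big|\sqrt{B(\mathbf C)}-\sqrt{B(\mathbf C')}\big|\le\max_a\|C_a-C'_a\|_1^{1/2}. \tag{2}$$

## III. Main results

The first theorem provides a consistent estimator. It does not require Gaussian data, invertible matrices or $p<n$.

**Theorem 1.** *Under Assumption 1, for $p$ large and $n\ge p/\log p$, there is an estimator $\hat V$, computable in polynomial time, such that*
$$\frac1p\,\mathbb E|\hat V-V(\mathbf C)|\lesssim(\log\log p)^{-1/5}.$$
*Moreover, $\frac1p(\hat V-V(\mathbf C))\to0$ almost surely as $p\to\infty$.*

The estimator runs a gradient method symbolically on the unknown matrices, and then estimates each term of the output without bias.

*Proof.* By (1), it suffices to estimate $B$. Let $T$ be the largest integer with $K:=2T^{4T}\le\sqrt{\log p}$, so that $T\asymp\log\log p/\log\log\log p$. Set $\eta=T^{-3/4}$.

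Let $\mathcal D$ extract the block diagonal of a symmetric $kp\times kp$ matrix, and let $\Delta=\operatorname{diag}(C_1,\dots,C_k)$. On $\mathcal K=\{0\preceq\Sigma\preceq kI\}$, which contains the feasible set of (1), define
$$f(\Sigma)=\operatorname{tr}J\Sigma-\frac1{2\eta}\|\mathcal D\Sigma-\Delta\|_F^2 .$$
If $\|\mathcal D\Sigma-\Delta\|_F=r\sqrt p$, then (2) gives $\operatorname{tr}J\Sigma\le B+O(p\sqrt r)$. Maximizing over $r$ yields $B\le\max_{\mathcal K}f\le B+O(p\eta^{1/3})$.

The function $f$ is concave and its gradient is $\eta^{-1}$-Lipschitz. With $\phi(x)=\min(\max(x,0),k)$, projected gradient ascent reads
$$\Sigma_0=0,\qquad\Sigma_{j+1}=\phi(\Sigma_j-\mathcal D\Sigma_j+\eta J+\Delta).$$
By [17, Theorem 3.1], $\max f-f(\Sigma_T)\le\|\Sigma^*\|_F^2/(2\eta T)\lesssim pT^{-1/4}$, where $\Sigma^*$ is a maximizer.

Now replace $\phi$ by its Bernstein polynomial of degree $T^4$ on $[-k-2,k+2]$. On this interval the polynomial takes values in $[0,k]$ and is within $O(T^{-2})$ of $\phi$. The new iterates $\tilde\Sigma_j$ thus remain in $\mathcal K$. Since $I-\mathcal D$ is an orthogonal projection, (F3) gives $\|\tilde\Sigma_T-\Sigma_T\|_F\lesssim\sqrt p/T$. As $f$ is $O(\sqrt p/\eta)$-Lipschitz on $\mathcal K$,
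$$|f(\tilde\Sigma_T)-B|\lesssim pT^{-1/4}\lesssim p(\log\log p)^{-1/5}. \tag{3}$$

By construction, $f(\tilde\Sigma_T)=\operatorname{tr}P(C_1,\dots,C_k)$ for a known noncommutative polynomial $P$ of degree at most $K$. It has $p^{o(1)}$ monomials. Let $v_j$ be the sum of the absolute coefficients of all blocks of $\tilde\Sigma_j$. The corresponding sum for the Bernstein polynomial is at most $k2^{T^4}$, so $v_{j+1}\le k\,(2(v_j+k+1))^{T^4}$. Hence the absolute coefficients of $P$ sum to at most $e^{O(K)}=p^{o(1)}$.

Split each sample into $K$ batches of size $n'=\lfloor n/K\rfloor$, with sample covariances $\hat C_a^{(j)}$. We estimate $\operatorname{tr}C_{a_1}\cdots C_{a_l}$ by $\operatorname{tr}\hat C^{(1)}_{a_1}\cdots\hat C^{(l)}_{a_l}$, which is unbiased. For deterministic $A$, the moment assumption gives
$$\operatorname{Var}\operatorname{tr}(A\hat C_a^{(j)})\lesssim\|A\|_F^2/n',\qquad\mathbb E(\hat C_a^{(j)})^2\preceq(1+O(p/n'))I.$$
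Reveal the batches one at a time. The $j$-th martingale increment has variance at most $O(p/n')(1+O(p/n'))^{j-1}$, so the total variance is at most $(1+O(p/n'))^K=p^{o(1)}$.

The resulting estimator of $\operatorname{tr}P$ is therefore unbiased with variance $p^{o(1)}$, and so are the usual estimators of $\operatorname{tr}C_a$. The risk bound follows from (3). Almost sure convergence follows from Chebyshev's inequality and the Borel–Cantelli lemma. ∎

The double logarithm may look like an artifact of composing polynomials. Our key result shows that it is intrinsic.

**Theorem 2.** *There are absolute constants $b,p_0$ such that, for all $k\ge3$, $p\ge p_0$ and $n\ge1$,*
$$\mathcal R_k(n,p)\gtrsim\frac1{\sqrt{np}}+\frac{\min(1,p/n)}{(\log\log p)^b}.$$
*This remains true if all the matrices but $C_3$ are revealed to the estimator.*

We will show that approximating the cost to accuracy $T^{-O(1)}$ requires polynomials of degree exponential in $T$, whereas the data only reveal moments of degree at most $\log p$. This leads to $T\asymp\log\log p$. Lemmas 1 and 2 establish the first point, and Lemmas 3 and 4 the second.

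### A. Sign patterns that polynomials cannot tell apart

Let $T$ be a sufficiently large multiple of $4$, let $m=2^T$, and index $\mathbb R^m$ by $\{0,1\}^T$. For $h\in\{\pm1\}^m$, define the partial Walsh transforms by $h^{(0)}=h$ and
$$h^{(j)}(x)=\tfrac1{\sqrt2}\big(h^{(j-1)}(x\oplus e_j)+(-1)^{x_j}h^{(j-1)}(x)\big),\qquad1\le j\le T.$$
Call $h$ *flat* if $\|h^{(j)}\|_\infty\le3T$ for all $j$. Call it *sparse* if $h^{(T)}$ has at most $m2^{-T/4}$ nonzero entries.

**Lemma 1.** *There are laws $\nu,\nu'$ on $\{\pm1\}^m$ with $\nu(\text{flat})\ge1-e^{-T}$ and $\nu'(\text{sparse})=1$ such that every polynomial $P$ of degree at most $2^{T/20}$ satisfies*
$$\Big|\int P\,d\nu-\int P\,d\nu'\Big|\le8\cdot2^{-T/20}\max_{\{\pm1\}^m}|P|.$$

*Proof.* For $x,y\in\{0,1\}^{T/2}$, set $h(x,y)=\epsilon_x(-1)^{\langle g(x),y\rangle}$. Here the $\epsilon_x$ are independent uniform signs and $g$ is an independent random map of $\{0,1\}^{T/2}$ to itself. Let $\nu_\infty$ be the law of $h$ when $g$ is uniform. Let $\nu_r$ be its law when $g=g_2\circ g_1$, with $g_1,g_2$ independent uniform maps into and out of $\{1,\dots,r\}$. We take $\nu=\nu_\infty$ and $\nu'=\nu_{2^{T/4}}$.

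For $j\le T/2$, an entry of $h^{(j)}$ is a normalized sum of independent signs. For $j=T/2+l$, it has the form
$$2^{l/2-T/4}\sum_z\pm\epsilon_z\,\mathbf 1\{g(z)\text{ and }y\text{ share their first }l\text{ bits}\},$$
where the signs $\pm$ depend on the randomness only through $g(z)$. Thus $h^{(T)}(x,y)=0$ unless $y$ is in the range of $g$, which proves sparsity under $\nu'$. Under $\nu$, every entry is a sum of independent centered terms, bounded by $1$ and of total variance $1$. By Chernoff's bound it exceeds $3T$ in modulus with probability at most $2e^{1-3T}$. A union bound proves the flatness claim.

Let $K=\lfloor2^{T/20}\rfloor$. A monomial of $P$ involves $g$ at $l\le K$ points. Given the partition of these points induced by $g_1$, its expectation does not depend on $r$. A partition with $i$ classes has probability $r(r-1)\cdots(r-i+1)/r^l$. Hence $\int P\,d\nu_r=\varphi(1/r)$ for all $r\le\infty$, where $\varphi$ is a polynomial of degree at most $K$.

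Put $r_0=2K^2$ and take sup norms on $[0,1/r_0]$. Markov's polynomial inequality gives $\|\varphi'\|_\infty\le r_0^2\|\varphi\|_\infty$. Each point of the interval is within $1/(2r_0^2)$ of some $1/r$ with $r\geq r_0$, so $\|\varphi\|_\infty\le\max|P|+\frac12\|\varphi\|_\infty$. Therefore $\|\varphi'\|_\infty\le8K^4\max|P|$. Since $2^{T/4}\ge r_0$, the result follows. ∎

### B. Encoding in a transport problem with three marginals

Given $\ell$, let $\mathcal S_q$ be the space of symmetric matrices $E=(E_{\alpha\beta})_{\alpha,\beta\le\ell}$ with blocks of size $q\times q$. Direct sums are taken block by block. Given $0\preceq Q\preceq I_{3\ell}$ and $\delta>0$, define for $E\in\mathcal S_q$ with $\delta\|E\|\le\frac12$
$$\Psi(E)=\min\big\{\mathbb E\,z^{\mathsf T}(Q\otimes I_q)z\ :\ z=(z_1,z_2,z_3)\text{ a coupling of }(I,I,I+\delta E)\big\}.$$
The function $\Psi$ is additive over direct sums, since couplings can be restricted to the summands and joined independently. It is invariant under conjugation by $I_\ell\otimes O$ for $O$ orthogonal. By (F1) and (F3),
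$$\big|\sqrt{\Psi(E)}-\sqrt{\Psi(E')}\big|\le\delta\|E-E'\|_F. \tag{4}$$

**Lemma 2.** *There is an absolute constant $b_0$, and for each $T$ there are $\ell\le T^{b_0}$ and $\sigma\in[T^{-b_0},1]$, with the following property. For every $0<\delta\le T^{-b_0}$ there are a matrix $Q$ as above and an affine map $h\mapsto E(h)\in\mathcal S_m$ such that $\Psi(0)=0$, $\|E(h)\|\le1$ on $\{\pm1\}^m$, and*
$$\Psi(E(h))\le\sigma\delta^2m\ \text{ if $h$ is flat},\qquad\Psi(E(h))\ge8\sigma\delta^2m\ \text{ if $h$ is sparse}.$$

*Proof.* **1) A system of covariance constraints.** Let $S_j$ be the permutation matrix that flips bit $j$, let $Z_j=\operatorname{diag}((-1)^{x_j})$, and set
$$\mathcal H_j(Y)=(S_jYS_j+Z_jY)/\sqrt2 .$$
The maps $Y\mapsto S_jYS_j$ and $Y\mapsto Z_jY$ are anticommuting self-adjoint involutions, so $\mathcal H_j$ is a Frobenius isometry. It sends $\operatorname{diag}h^{(j-1)}$ to $\operatorname{diag}h^{(j)}$.

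Consider vectors $u=(u_\alpha)$ and $v=(v_\alpha)$, each with identity covariance, with components in $\mathbb R^m$ indexed by $\alpha\in\{0,\dots,T,0',\dots,T'\}$. Write $[x,y]=\mathbb E\,xy^{\mathsf T}$ and $Y_\alpha=[u_\alpha,v_\alpha]$. We impose
$$
\begin{aligned}
&[u_\alpha,v_\beta]=0\quad(\alpha\ne\beta),\qquad [u_j+u_{j'},\,v_j-v_{j'}]=0\quad(0\le j\le T),\\
&[S_ju_{j-1}+Z_ju_{(j-1)'}-\sqrt2u_j,\ S_jv_{j-1}+v_{(j-1)'}+v_j]=0\quad(1\le j\le T),\\
&[u_0,v_0]=\operatorname{diag}(h)/(3T).
\end{aligned}
$$
These are $s=O(T^2)$ constraints of the form $[A_iu,A'_iv]=R_i$, with $\|A_i\|,\|A'_i\|\le2$. If $h$ is flat, they are met by the block diagonal cross-covariance with $Y_j=Y_{j'}=\operatorname{diag}(h^{(j)})/(3T)$. This is a valid cross-covariance because it is a contraction.

Suppose instead that $h$ is sparse and that each constraint holds up to $\epsilon$ in Frobenius norm. Expanding the brackets gives $\|Y_j-Y_{j'}\|_F\le3\epsilon$, and then $\|Y_j-\mathcal H_j(Y_{j-1})\|_F\le8\epsilon$. Hence
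$$\|Y_T-\operatorname{diag}(h^{(T)})/(3T)\|_F\le9T\epsilon.$$
The entries of $Y_T$ are bounded by $1$. Restricting to the support of $h^{(T)}$ shows that the left side is at least $\sqrt m\,(\frac1{3T}-2^{-T/8})\ge\frac{\sqrt m}{4T}$. Thus $\epsilon\ge\sqrt m/(36T^2)$.

**2) A problem with $s+2$ marginals.** Let $D_1$ and $D_2$ be the covariances of $(u,A_1u,\dots,A_su)$ and $(v,A'_1v,\dots,A'_sv)$, and let
$$D_{2+i}=\begin{pmatrix}A_iA_i^{\mathsf T}&R_i\\R_i^{\mathsf T}&A'_iA_i'^{\mathsf T}\end{pmatrix}\succeq0 .$$
In any coupling $\xi=(\xi_j)$ of $(D_j)$, the vectors $\xi_1,\xi_2$ have the above form almost surely. Write $\xi_{2+i}=(u_i^*,v_i^*)$, and let $N\xi$ list the differences $A_iu-u_i^*$ and $A'_iv-v_i^*$.

Then $\xi\in\mathbb R^{\ell m}$ with $\ell=O(T^2)$. The matrix $N$ only subtracts disjoint pairs of coordinate blocks, so it has the form $N_0\otimes I_m$ and norm $\sqrt2$. By (F2), the constraints of Step 1 hold up to $\epsilon=4\|N\xi\|_{L^2}$. With $\gamma=1/(144T^2)$, we conclude:

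* if $h$ is flat, some coupling of $(D_j)$ has $N\xi=0$;
* if $h$ is sparse, every coupling of $(D_j)$ has $\|N\xi\|_{L^2}\ge\gamma\sqrt m$.

**3) Reduction to three marginals.** Put $\rho=\gamma^2/(64\ell)$ and $D=\operatorname{diag}(D_j)+\rho I$, so that $\|D\|\le\kappa:=4s+2$. Let $t$ be the diagonal matrix equal to $j$ on the coordinates of $\xi_j$, and let $\Lambda=\kappa/\delta$. Consider couplings $(y_1,y_2,y_3)$ of
$$\big(\Lambda I,\quad\Lambda t^2,\quad\Lambda(t+I)^2-t^{-1}D\big) \tag{5}$$
with cost
$$\mathbb E|N\xi|^2+\mu\,\mathbb E|\zeta|^2,\qquad\xi=y_2-ty_1,\quad\zeta=y_3-y_1-y_2 .$$
Here $\mu=T^{b'}\Lambda$ for a large absolute constant $b'$.

Let $h$ be flat, and let $\Sigma$ be $\rho I$ plus the covariance of a coupling with $N\xi=0$. Using blocks indexed as the $\xi_j$, define
$$\Omega_{ij}=\frac{\Sigma_{ij}}{i-j}\quad(i\ne j),\qquad\Omega_{jj}=-\frac{\Sigma_{jj}}{2j}.$$
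Then $\Omega t+t\Omega^{\mathsf T}=-\Sigma$, $\ \Omega+\Omega^{\mathsf T}=-t^{-1}D$ and $\|\Omega\|\le\kappa^2$. For $b_0$ large, $\Omega\Omega^{\mathsf T}/\Lambda\preceq\rho I\preceq\Sigma$. So there is a pair $(\xi,y_1)$ with covariances $\Sigma$ and $\Lambda I$ and with $[\xi,y_1]=\Omega$. Set $y_2=\xi+ty_1$ and $y_3=y_1+y_2$. By the two identities, this is a coupling of (5). Its cost is $\rho\|N\|_F^2\le\gamma^2m/16$.

Let $h$ be sparse, and suppose that a coupling of (5) has cost at most $\gamma^2m/2$. Then $\|\zeta\|_{L^2}\le\sqrt{m/\mu}$. By (F2), the matrix $\Xi=\operatorname{Cov}(y_1+y_2)-\operatorname{Cov}y_3$ satisfies $\|\Xi\|_F\le T^{O(1)}\sqrt{m\Lambda/\mu}$. Take the $j$-th diagonal block in the identity
$$\operatorname{Cov}(y_2-jy_1)=(1+j)\operatorname{Cov}y_2+j(j+1)\operatorname{Cov}y_1-j\operatorname{Cov}(y_1+y_2).$$
The terms in $\Lambda$ cancel, leaving $\operatorname{Cov}\xi_j=D_j+\rho I-j\Xi_{jj}$. By (F1), there is a coupling $\xi'$ of $(D_j)$ with
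$$\mathbb E|\xi-\xi'|^2\le\rho\ell m+(s+2)\sqrt{\ell m}\,\|\Xi\|_F\le\gamma^2m/32,$$
provided $b'$ is large. Step 2 then gives $\|N\xi\|_{L^2}\ge\frac34\gamma\sqrt m$, a contradiction. The cost thus exceeds $\gamma^2m/2$.

**4) Normalization.** Write $(y_1,y_2,y_3)=\sqrt\Lambda\,(z_1,tz_2,(t+I)z_3)$. Then $z$ is a coupling of $(I,I,I+\delta E(h))$, where
$$E(h)=-\kappa^{-1}t^{-1}(t+I)^{-2}D$$
is affine in $h$ and has norm at most $1$. The cost is $\mathbb E\,z^{\mathsf T}(Q'\otimes I_m)z$, where $Q'\succeq0$ does not depend on $h$ and $\|Q'\|\le T^{b''}\delta^{-2}$ for an absolute $b''$. Take $Q=\delta^2T^{-b''}Q'$ and $\sigma=\gamma^2T^{-b''}/16$. The cost vanishes when $z_1=z_2=z_3$, so $\Psi(0)=0$. ∎

### C. Exact matching of mixed moments

For a word $\omega=(\alpha_1\beta_1)\cdots(\alpha_l\beta_l)$ of length $|\omega|=l$, write $\omega(E)=E_{\alpha_1\beta_1}\cdots E_{\alpha_l\beta_l}$. The dihedral group of order $2l$ acts on these words by cyclic shifts and by the reversal $\omega\mapsto(\beta_l\alpha_l)\cdots(\beta_1\alpha_1)$. For symmetric $E$, the moment $\operatorname{tr}\omega(E)$ is invariant under this action.

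**Lemma 3.** *Let $\tau$ be an invariant real function on words of lengths $1,\dots,K$. There are $Y_0,Y_1\in\mathcal S_{q'}$ of norm at most $2$ such that*
$$\operatorname{tr}\omega(Y_1)-\operatorname{tr}\omega(Y_0)=\tau(\omega)\quad(1\le|\omega|\le K),\qquad q'\le2K^2\sum_\omega\big(1+6^K|\tau(\omega)|\big).$$

*Proof.* Fix $1\le l\le K$ and $|\theta|\le6^{-K}$. Let $\chi$ be the Chebyshev polynomial of degree $K$, whose absolute coefficients sum to at most $3^K$. Let $\tilde\chi$ be the polynomial part of the Laurent series $\chi(x)\exp(-\theta x^{-l}/l)$.

On $[-1,1]$ we have $|\tilde\chi-\chi|\le3^K(e^{|\theta|}-1)<1$. So $\tilde\chi$ alternates in sign at the $K+1$ extremal points of $\chi$, and has $K$ roots in $[-1,1]$. Let $\Theta,\tilde\Theta$ be the diagonal matrices of the roots of $\chi,\tilde\chi$. At infinity, $\log(\tilde\chi/\chi)=-\theta x^{-l}/l+O(x^{-K-1})$. Comparing coefficients gives
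$$\operatorname{tr}\tilde\Theta^j-\operatorname{tr}\Theta^j=\theta\,\mathbf 1\{j=l\},\qquad1\le j\le K. \tag{6}$$

Next fix a word $\omega=(\alpha_1\beta_1)\cdots(\alpha_l\beta_l)$. Define $F^\pm=A^\pm+(A^\pm)^{\mathsf T}\in\mathcal S_l$ by
$$A^\pm=\sum_{i<l}e_{\alpha_i}e_{\beta_i}^{\mathsf T}\otimes e_ie_{i+1}^{\mathsf T}\ \pm\ e_{\alpha_l}e_{\beta_l}^{\mathsf T}\otimes e_le_1^{\mathsf T}.$$
Then $\|F^\pm\|\le2$. For $|\omega'|=l$, the moment $\operatorname{tr}\omega'(F^\pm)$ is a signed count of closed walks of length $l$ on a cycle with $l$ edges (a loop if $l=1$, a double edge if $l=2$). The two counts differ only through walks that use the last edge an odd number of times. Such a walk uses every edge an odd number of times, so it goes around exactly once. Hence
$$\operatorname{tr}\omega'(F^+)-\operatorname{tr}\omega'(F^-)=2\,\#\{g:g\omega=\omega'\},$$
where $g$ ranges over the dihedral group.

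By (6), the matrices $(F^+\otimes\tilde\Theta)\oplus(F^-\otimes\Theta)$ and $(F^+\otimes\Theta)\oplus(F^-\otimes\tilde\Theta)$ of $\mathcal S_{2lK}$ have moments differing by $2\theta\,\#\{g:g\omega=\omega'\}$, for every $|\omega'|\le K$. For each $\omega$, take at most $1+6^K|\tau(\omega)|$ such pairs, with parameters $\theta$ summing to $\tau(\omega)/(4|\omega|)$. By invariance of $\tau$, the direct sums of all these pairs have the required moments. ∎

### D. Matched moments cannot be distinguished

**Lemma 4.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $E_0,E_1\in\mathcal S_q$ have norm at most $2$, with $\operatorname{tr}\omega(E_0)=\operatorname{tr}\omega(E_1)$ for $|\omega|\le K$. Suppose that*
$$0<\eta\le c_0,\qquad q\le\eta^2d,\qquad d\eta^K\le1,\qquad0<\delta\le c_0\eta^2\ell^{-3}\min(1,\sqrt{d/n}).$$
*Let $\mathcal G$ be the set of $d\times q$ matrices with all singular values in $[1-c_1\eta,1+c_1\eta]$, and let $H_i=(I_\ell\otimes G)E_i(I_\ell\otimes G)^{\mathsf T}$. Then there are two priors on $G\in\mathcal G$ such that the marginal densities $f_0,f_1$ of $n$ samples from $\mathcal N(0,(I-\delta H_i)^{-1})$ satisfy $\int\min(f_0,f_1)\ge1/8$.*

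*Proof.* We choose $c_1$ large and then $c_0$ small, with $c_0c_1\le1/2$, so that $\|H_i\|\le5$. We use the following bound [18, Theorem 4.7.1]: the empirical covariance of $n$ centered Gaussian vectors in $\mathbb R^r$ with covariance $S$ satisfies
$$\mathbb E\|\hat S-S\|\lesssim\|S\|\big(\sqrt{r/n}+r/n\big). \tag{7}$$

Give the $i$-th prior a density on $\mathcal G$ proportional to
$$\det(I-\delta H_i)^{-n/2}\exp\Big(-\frac d2\|G\|_F^2-\frac{n\delta}2\operatorname{tr}H_i\Big).$$
For observations $y_1,\dots,y_n$, let $W=\sum_jy_jy_j^{\mathsf T}-nI\in\mathcal S_d$. The determinant in the prior cancels the one in the likelihood. Relative to the standard Gaussian law, and viewing $G$ as a vector of $\mathbb R^d\otimes\mathbb R^q$, we obtain
$$f_i=\frac1{\mathcal Z_i}\int_{\mathcal G}e^{-\frac d2\langle G,(I-\mathcal M_i)G\rangle}dG,\qquad\mathcal M_i=\frac\delta d\sum_{\alpha,\beta}W_{\alpha\beta}\otimes(E_i)_{\alpha\beta}, \tag{8}$$
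where $\mathcal Z_i$ does not depend on the data.

By (7), for a large absolute $c_2$, the event $\mathcal E=\{\|W\|\le c_2(\sqrt{n\ell d}+\ell d+n\delta)\}$ has probability at least $1/2$ for every $G$ and $i$. On $\mathcal E$, the symmetric matrices $\mathcal M_i$ satisfy $\|\mathcal M_i\|\le2\ell^2\delta\|W\|/d\le\eta^2$. Moreover,
$$\operatorname{tr}\mathcal M_i^j=(\delta/d)^j\sum_{|\omega|=j}\operatorname{tr}\omega(W)\operatorname{tr}\omega(E_i)$$
does not depend on $i$ for $j\le K$. Expanding the logarithms gives, on $\mathcal E$,
$$|\log\det(I-\mathcal M_0)-\log\det(I-\mathcal M_1)|\le2dq\sum_{j>K}\eta^{2j}\le1 .$$

On $\mathcal E$, the integral in (8) equals $(2\pi/d)^{dq/2}\det(I-\mathcal M_i)^{-1/2}\,\mathbb P(G'\in\mathcal G)$, where $G'$ is centered Gaussian with covariance $(I-\mathcal M_i)^{-1}/d$. We claim that this probability is at least $1/2$.

Write $G'=\sqrt{1-\eta^2}\,G_0+G_1$, where $G_0$ has independent $\mathcal N(0,1/d)$ entries and $G_1$ is Gaussian with covariance at most $3\eta^2I/d$. By (7), $\mathbb E\|G_0^{\mathsf T}G_0-I\|\lesssim\eta$. Adding an independent Gaussian matrix to $G_1$ and using Jensen's inequality gives $\mathbb E\|G_1\|\le\sqrt3\,\eta\,\mathbb E\|G_0\|\lesssim\eta$. Markov's inequality proves the claim for $c_1$ large.

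It follows that $\mathcal Z_0f_0/(\mathcal Z_1f_1)\in[\frac14,4]$ on $\mathcal E$. If, say, $\mathcal Z_0\le\mathcal Z_1$, then $\min(f_0,f_1)\ge f_1/4$ on $\mathcal E$. Integrating over $\mathcal E$ concludes the proof. ∎

### E. Proof of Theorem 2

**1) Parameters.** Let $T$ be the least multiple of $4$ with $2^{T/20}\ge\log p$. Then $T\asymp\log\log p$ and $m=p^{o(1)}$. With $\ell,\sigma,b_0$ from Lemma 2, set
$$d=\Big\lfloor\frac p{3\ell}\Big\rfloor,\quad\eta=T^{-40b_0},\quad K=\Big\lceil\frac{\log p}{\log(1/\eta)}\Big\rceil,\quad\delta=c_0\eta^2\ell^{-3}\min(1,\sqrt{d/n}).$$
For large $p$ we have $K\le2^{T/20}$, $d\eta^K\le1$ and $(6\ell^2)^K\le p^{1/10}$. Take $Q$ and $E(h)$ from Lemma 2 for this $\delta$. Since $\Psi(0)=0$, (4) gives $\Psi(E)\le\delta^2\|E\|_F^2$.

**2) Moments matched in expectation.** The function $\Phi(h)=\Psi(E(h))/(\delta^2m)$ takes values in $[0,\ell]$. By Lemmas 1 and 2, $\int\Phi\,d\nu\le\sigma+\ell e^{-T}\le2\sigma$ and $\int\Phi\,d\nu'\ge8\sigma$. If a polynomial of degree at most $K$ were uniformly within $2\sigma$ of $\Phi$, Lemma 1 would give $2\sigma\le8(\ell+2)2^{-T/20}$, which is false for large $T$.

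By linear programming duality, there is therefore a signed measure on $\{\pm1\}^m$, of total variation norm one, that annihilates these polynomials and integrates $\Phi$ to at least $2\sigma$. Doubling its negative and positive parts gives probability laws $\pi_0,\pi_1$. They have the same moments up to degree $K$, and $\int\Phi\,d\pi_1-\int\Phi\,d\pi_0\ge4\sigma$.

**3) Moments matched exactly.** Let $L=\lfloor\eta^2d/(2m)\rfloor=p^{1-o(1)}$. Let $F_i$ be the direct sum of $L$ independent copies of $E(h)$ with $h\sim\pi_i$, and put $\tau(\omega)=\operatorname{tr}\omega(F_0)-\operatorname{tr}\omega(F_1)$.

For $|\omega|\le K$, $\operatorname{tr}\omega(E(h))$ is a polynomial in $h$ of degree at most $K$, bounded by $m$. So $\tau(\omega)$ is centered and $\mathbb E|\tau(\omega)|\le m\sqrt{2L}$. There are at most $2\ell^{2K}$ such words. By the Markov and Chebyshev inequalities, some realization satisfies
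$$\sum_\omega|\tau(\omega)|\le6\ell^{2K}m\sqrt L,\qquad\Psi(F_1)-\Psi(F_0)\ge3\sigma\delta^2mL .$$
Lemma 3 provides $Y_0,Y_1$ with $q'\le p^{3/5+o(1)}$. Let $E_i=F_i\oplus Y_i$ and $q=mL+q'\in[\eta^2d/4,\eta^2d]$. These matrices satisfy the hypotheses of Lemma 4. Since $0\le\Psi(Y_i)\le4\delta^2\ell q'$,
$$\Psi(E_1)-\Psi(E_0)\ge2\sigma\delta^2q .$$

**4) Separation under the priors.** For $G\in\mathcal G$, write $(I-\delta H_i)^{-1}=I+\delta E'$, and let $O$ be the isometric polar factor of $G$. Since $E'=H_i+\delta H_i^2(I-\delta H_i)^{-1}$ and $\delta\le\eta$,
$$\|E'-(I_\ell\otimes O)E_i(I_\ell\otimes O)^{\mathsf T}\|_F\lesssim\eta\sqrt{\ell q}.$$
The second matrix is conjugate to $E_i\oplus0$, so $\Psi$ takes the value $\Psi(E_i)$ on it. By (4), $|\Psi(E')-\Psi(E_i)|\lesssim\eta\ell\delta^2q=o(\sigma\delta^2q)$. The ranges of $\Psi(E')$ under the two priors are thus at distance at least $\sigma\delta^2q$.

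For any estimator of $\Psi(E')$, the sum of its mean absolute errors under the two priors is at least $\sigma\delta^2q\int\min(f_0,f_1)$. By Lemma 4, its worst-case error from $n$ samples of $z_3\sim\mathcal N(0,I+\delta E')$ is at least
$$\sigma\delta^2q/16\ \ge\ p\min(1,p/n)\,(\log\log p)^{-b}, \tag{9}$$
for an absolute constant $b$.

**5) Return to the barycenter.** Split $(2I-Q)^{1/2}=[U_1\ U_2\ U_3]$ into three injective $3\ell\times\ell$ matrices, and let $w_*=\frac12\min_aw_a$. For $a\le3$, let $C_a$ be the covariance of
$$x_a=\frac{w_*}{w_a}(U_a\otimes I_d)z_a\in\mathbb R^{3\ell d}\subset\mathbb R^p,$$
where $z$ is a coupling of $(I,I,I+\delta E')$. Let $C_a=0$ for $a>3$. Assumption 1 holds, and only $C_3$ depends on $E'$.

By injectivity, every coupling of $\mathbf C$ arises in this way, and $|\bar x|^2=w_*^2\big(2|z|^2-z^{\mathsf T}(Q\otimes I_d)z\big)$. Hence (1) gives
$$V(\mathbf C)=w_*^2\,\Psi(E')+\sum_{a\le3}\mathbb E\big[w_a|x_a|^2-2w_*^2|z_a|^2\big].$$
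In the sum, the terms $a=1,2$ are known. The term $a=3$ is estimated by an empirical mean with error $O(\sqrt{p/n})$. An estimator of $V$ therefore yields one of $\Psi(E')$, and (9) implies
$$\mathcal R_k(n,p)+\frac1{\sqrt{np}}\gtrsim\frac{\min(1,p/n)}{(\log\log p)^b}.$$

It remains to show that $\mathcal R_k(n,p)\gtrsim1/\sqrt{np}$. Take $C_3=\theta I$ with $\theta\in\{1,1-\frac1{2\sqrt{np}}\}$, and all other matrices zero. Then $V=w_3(1-w_3)\theta p$, while the two data laws have Kullback–Leibler divergence at most $1/8$. Le Cam's two-point bound concludes the proof. ∎

Combining the two theorems gives the rate in the random matrix regime.

**Corollary 1 (Doubly logarithmic rate).** *Let $k\ge3$ and $p/n\to c\in(0,\infty)$. Then, with constants that may also depend on $c$,*
$$(\log\log p)^{-b}\lesssim\mathcal R_k(n,p)\lesssim(\log\log p)^{-1/5}.$$

**Remark 1 (Conditioning).** Corollary 1 remains true for matrices satisfying $\rho I\preceq C_a\preceq I$ with $\rho=(\log\log p)^{-3b}$. Indeed, rescaling the data and adding Gaussian noise replaces $C_a$ by $(1-\rho)C_a+\rho I$. By (1) and (2), this changes $V/p$ by $O(\sqrt\rho)$, which is negligible compared with the lower bound.

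## IV. Applications

We first compare the optimal error with that of the plug-in estimator, and then turn to estimators of the barycenter itself.

### A. Near-optimality of the plug-in estimator

Let $\hat{\mathbf C}$ be the tuple of sample covariance matrices.

**Theorem 3.** *Under Assumption 1, for all $n$ and $p$,*
$$\frac1p\,\mathbb E|V(\hat{\mathbf C})-V(\mathbf C)|\lesssim\frac1{\sqrt{np}}+\frac pn .$$

*Proof.* The traces in (1) are estimated with error $O(\sqrt{p/n})$, so we consider $B$. Factorizing an optimal $\Sigma$ gives $B(\mathbf C)=\|U\|_F^2$, where $U=\sum_aw_aC_a^{1/2}O_a$ and $O_aO_a^{\mathsf T}=I$. Write $\hat C_a=C_a^{1/2}S_aC_a^{1/2}$, with $S_a$ the sample covariance of the $\tilde x_i^{(a)}$. The factors $C_a^{1/2}S_a^{1/2}O_a$ define a coupling of $\hat{\mathbf C}$. By convexity of $\|\cdot\|_F^2$,
$$B(\hat{\mathbf C})\ge B(\mathbf C)+2\sum_aw_a\operatorname{tr}\big[O_aU^{\mathsf T}C_a^{1/2}(S_a^{1/2}-I)\big].$$
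The matrices $O_aU^{\mathsf T}C_a^{1/2}$ are deterministic contractions. Moreover $2(S_a^{1/2}-I)=(S_a-I)-(S_a^{1/2}-I)^2$, and
$$\mathbb E\operatorname{tr}(S_a^{1/2}-I)^2\le\mathbb E\|S_a-I\|_F^2\lesssim p^2/n.$$
So the negative part of $B(\hat{\mathbf C})-B(\mathbf C)$ has mean $O(\sqrt{p/n}+p^2/n)$. By (1), $B$ is concave, so $\mathbb EB(\hat{\mathbf C})\le B(\mathbf C)$. The mean of the positive part is therefore no larger. ∎

For $k\ge3$ and all $n\ge p$, Theorems 2 and 3 match up to a factor $(\log\log p)^b$. Solving for $n$ gives the following.

**Corollary 2 (Sample complexity).** *Let $k\ge3$, $0<\varepsilon\le1$ and $p$ be large. The least sample size $n^*$ for which $V(\mathbf C)$ can be estimated from Gaussian data with worst-case mean absolute error $\varepsilon$ satisfies*
$$\frac p{\varepsilon^2}+\frac{p^2}{\varepsilon(\log\log p)^b}\ \lesssim\ n^*\ \lesssim\ \frac p{\varepsilon^2}+\frac{p^2}\varepsilon .$$
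*The same bounds hold if only one of the $k$ distributions is unknown.*

With one known reference distribution, the answer is $\Theta(p/\varepsilon^2)$ [5]. Adding a second known reference thus raises the sample complexity from linear to nearly quadratic in $p$.

### B. Application to barycenter estimation

A corrected barycenter $\hat M$ is meant to remove the systematic error of the barycenter of $\hat{\mathbf C}$. A minimal requirement is that it should have the right total variance. Since $\operatorname{tr}\bar C=\sum_aw_a\operatorname{tr}C_a-V(\mathbf C)$, Corollary 1 applies directly.

**Corollary 3.** *Let $k\ge3$ and $p/n\to c\in(0,\infty)$. Every matrix estimator $\hat M$ based on Gaussian data satisfies*
$$\sup_{\mathbf C}\ \frac1p\,\mathbb E\,|\operatorname{tr}\hat M-\operatorname{tr}\bar C|\gtrsim(\log\log p)^{-b}.$$

This covers barycenters of shrinkage estimators, as well as minimizers of sums of corrected distances. However accurate an estimate of $D_W(M,C_a)$ is for each fixed $M$, the worst-case accuracy after minimization over $M$ is at best doubly logarithmic.

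## V. Concluding Remarks

The efficient bias corrections available for the Gaussian Wasserstein distance are specific to two marginals. Three marginals already encode a linear circuit of growing depth, whose behavior is not determined by the moments that the data reveal. Lemmas 3 and 4 do not involve optimal transport, and can be applied to other functionals of several covariance matrices.

Two questions remain open. First, we have identified the doubly logarithmic scale but not its exponent. The constants $b$ and $p_0$ given by the proof are large, so the lower bound is an asymptotic worst-case statement, compatible with practical gains in moderate dimensions. Second, Remark 1 requires a condition number growing like a power of $\log\log p$. For a fixed condition number, as assumed in [2], Theorem 1 gives consistency, but we do not know the optimal rate.

## References

[1] M. Agueh and G. Carlier, "Barycenters in the Wasserstein space," *SIAM J. Math. Anal.*, vol. 43, 2011.

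[2] M. Tiomoko and R. Couillet, "Random matrix-improved estimation of the Wasserstein distance between two centered Gaussian distributions," arXiv:1903.03447, 2019.

[3] X. Mestre, "Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[4] R. Couillet, M. Tiomoko, S. Zozor and E. Moisan, "Random matrix-improved estimation of covariance matrix distances," *J. Multivariate Anal.*, vol. 174, 2019.

[5] Z. Chen, J. Li, K. Tian and Y. Zhu, "Sample-optimal estimation of the Fréchet inception distance," arXiv:2610.07114, 2026.

[6] "Unbiased estimation of the Fréchet inception distance between Gaussian feature distributions," arXiv:2612.19971, 2026.

[7] F. Bouchard, A. Mian, M. Tiomoko, G. Ginolhac and F. Pascal, "Random matrix theory improved Fréchet mean of symmetric positive definite matrices," *ICML*, 2024.

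[8] A. Kroshnin, V. Spokoiny and A. Suvorikova, "Statistical inference for Bures–Wasserstein barycenters," *Ann. Appl. Probab.*, vol. 31, 2021.

[9] J. Altschuler, S. Chewi, P. Gerber and A. Stromme, "Averaging on the Bures–Wasserstein manifold: dimension-free convergence of gradient descent," *NeurIPS*, 2021.

[10] S. Dandapanthula, A. Podkopaev, S. Kasiviswanathan, A. Ramdas and Z. Goldfeld, "Optimal transportation and alignment between Gaussian measures," arXiv:2512.03579, 2025.

[11] V. Koltchinskii and M. Zhilova, "Estimation of smooth functionals in normal models: bias reduction and asymptotic efficiency," *Ann. Statist.*, vol. 49, 2021.

[12] O. Lepski, A. Nemirovski and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[13] W. Kong and G. Valiant, "Spectrum estimation from samples," *Ann. Statist.*, vol. 45, 2017.

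[14] M. Fanizza, R. O'Donnell and C. Wadhwa, "Spectrum estimation is almost as hard as tomography," arXiv:2607.29680, 2026.

[15] M. Zhandry, "How to construct quantum random functions," *FOCS*, 2012.

[16] S. Aaronson and Y. Shi, "Quantum lower bounds for the collision and the element distinctness problems," *J. ACM*, vol. 51, 2004.

[17] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, 2009.

[18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
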